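# A Short Proof of Asymptotic Normality for Constrained Kernel Regression at Interior Points, with a Corrected Centering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Shao (2024) state a central limit theorem for a two-step kernel regression estimator that is constrained by external summary statistics. We give a short, elementary proof of asymptotic normality under their conditions, at every interior point of the covariate support. One lemma, obtained by substituting the normal equation of the kernel fit into itself, handles both the constraint and the second smoothing step. No uniform convergence of kernel estimators is needed, and the moment conditions can be weakened. The proof also shows that the original statement needs two corrections: boundary points must be excluded, and the centering must include a nonrandom boundary term. A linear regression example shows that neither correction can be omitted. At interior points, we determine exactly when the original centering is valid.

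*Key words and phrases:* Asymptotic normality, boundary bias, data integration, linearization, two-step kernel regression.

## 1. Introduction

Suppose that a regression function is to be estimated from an internal sample, and that an external study reports least squares coefficients for some of the covariates. The constrained kernel (CK) estimator of Dai and Shao (2024) combines the two sources. It fits a kernel regression at the internal design points, adjusts the fitted values to agree with the external coefficients, and smooths the adjusted values again. Their main result, Theorem 1, gives the limiting normal distribution of this estimator.

The difficulty is that the estimator contains $n$ dependent ratios, each with a random denominator. A standard approach to repeated kernel smoothing controls these denominators uniformly. Park et al. (2009), for example, do so for one covariate, with a bandwidth $h$ satisfying $nh/\log n\to\infty$. The bandwidth conditions of Dai and Shao (2024) do not supply such a logarithmic factor. Those authors also note that, to handle the first step, they impose a stronger condition than is usual. It includes a response moment of order $s>2+p/2$, where $p$ is the number of covariates.

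We observe that the fitted values enter the estimator only through weighted averages, so it is enough to linearize one fitted value in expectation. An exact algebraic identity does this without dividing by a random quantity. We use the resulting lemma twice, once for the constraint and once for the second smoothing step. The rest consists of Taylor's formula, elementary integration and Lyapunov's central limit theorem. The argument works for any $s>2$, uses three moments of the kernel rather than six, and requires no smoothness of the boundary of the support. The original proof is in an online supplement to which we have not had access. We use nothing from it, and we make no step-by-step comparison with it.

The original statement is false as written, so it cannot be proved word for word. First, it includes boundary points, where the normalized error can diverge. Second, its bias formula can fail at interior points. Typically, the first-step fit with bandwidth $l$ has a bias of order $l$ on a boundary layer of width $l$. The constraint averages over the whole support, and thus carries a term of order $l^2$ into the interior. We keep this term and add no assumption on the model. Our theorem gives the original conclusion at every interior point at which that conclusion is true.

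Several ingredients are classical. Expanding a kernel ratio around the mean of its denominator goes back to Collomb (1976), and Doukhan and Lang (2009) bound moments of such ratios by using their form as weighted averages. Our identity is a version of these ideas for a fit at a design point. The covering argument in Lemma 1(b) is standard (Györfi et al., 2002, Chapter 5), and the last step of Lemma 2 is a simple case of the projection method of Hoeffding (1948). The convolution kernel produced by smoothing twice is familiar from Stützle and Mittal (1979).

Section 2 defines the estimator and states the results, and Section 3 comments on them. Complete proofs follow in the Supplementary Material, where Sections S1 and S2 contain the whole proof of the theorem.

## 2. Methodology and Theory

### 2.1 Two-step CK estimation

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)$, where $Y$ is real and $U$ has density $f$ and support $\mathbb U\subset\mathbb R^p$. The target is $\mu(u)=\mathrm E(Y\mid U=u)$, and we write $\sigma^2(u)=\mathrm{Var}(Y\mid U=u)$. Let $X$ consist of $q\le p$ components of $U$, and let $x$ denote the same components of $u$. An independent sample of size $m$ from the distribution of $(Y,X)$ supplies the least squares coefficient $\widehat\beta_g$ of $Y$ on $g(X)$, for a known vector function $g$. This linear model need not be correct.

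For a kernel $\kappa$, put $\kappa_h(v)=h^{-p}\kappa(v/h)$. The unconstrained fitted values with bandwidth $l$ are
$$
\widetilde\mu_i=\sum_{j=1}^n\kappa_l(U_i-U_j)Y_j\Big/\sum_{j=1}^n\kappa_l(U_i-U_j).
$$
The first step projects this vector onto the set of $(\mu_1,\dots,\mu_n)$ satisfying $\sum_i g(X_i)\{\mu_i-g(X_i)^\top\widehat\beta_g\}=0$. The result is
$$
\widehat\mu_i=\widetilde\mu_i+g(X_i)^\top\widehat\gamma,\qquad
\widehat\gamma=\widehat\beta_g-\widehat\Sigma_g^{-1}\frac1n\sum_{i=1}^n g(X_i)\widetilde\mu_i, \tag{2.1}
$$
where $\widehat\Sigma_g=n^{-1}\sum_i g(X_i)g(X_i)^\top$. Under the conditions below, the required inverses exist with probability tending to one. The second step, with bandwidth $b$, gives
$$
\widehat\mu_{CK}(u)=\sum_{i=1}^n\kappa_b(u-U_i)\widehat\mu_i\Big/\sum_{i=1}^n\kappa_b(u-U_i). \tag{2.2}
$$

### 2.2 Asymptotic theory

The conditions are those of Dai and Shao (2024).

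**(A1)** For some $s>2+p/2$, $\mathrm E|Y|^s<\infty$. The matrix $\Sigma_g=\mathrm E\{g(X)g(X)^\top\}$ is positive definite. The set $\mathbb U$ is compact, and on it $f$ lies between two positive constants and has bounded derivatives up to order two.

**(A2)** On $\mathbb U$, each of $\mu$, $\sigma^2$ and $g$ is Lipschitz, $\mu$ has bounded derivatives up to order three, and $\mathrm E(|Y|^s\mid U=u)$ is bounded.

**(A3)** The kernel is a probability density that is positive, bounded and Lipschitz. Its mean is zero and its sixth moments are finite.

**(A4)** As $n\to\infty$, we have $b\to0$, $l/b\to r\in(0,\infty)$, $nb^p\to\infty$ and $nb^{4+p}\to c\in[0,\infty)$.

**(A5)** The ratio $n/m$ is bounded.

Define
$$
\begin{aligned}
A(u)&=\int\kappa(v)\left\{\tfrac12v^\top\nabla^2\mu(u)v+v^\top\nabla\log f(u)\,\nabla\mu(u)^\top v\right\}dv,\\
B_{CK}(u)&=c^{1/2}\left[(1+r^2)A(u)-r^2g(x)^\top\Sigma_g^{-1}\mathrm E\{g(X)A(U)\}\right],\\
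V_{CK}(u)&=\frac{\sigma^2(u)}{f(u)}\int\psi(v)^2dv,\qquad \psi(v)=\int\kappa(v-rz)\kappa(z)\,dz .
\end{aligned}
$$
Because $f$ jumps to zero at the boundary, derivatives are understood in the interior of $\mathbb U$. For $A(U)$ to be defined, we accordingly take $U$ to be an interior point with probability one. The remark after Lemma 1 shows that this convention is inessential.

The original theorem asserts that, for every $u\in\mathbb U$,
$$
\sqrt{nb^p}\{\widehat\mu_{CK}(u)-\mu(u)\}\xrightarrow{d}N\big(B_{CK}(u),V_{CK}(u)\big). \tag{2.3}
$$
To state the corrected version, we introduce the population smoother
$$
f_h(t)=\mathrm E\,\kappa_h(t-U),\qquad \mu_h(t)=\mathrm E\{\kappa_h(t-U)\mu(U)\}/f_h(t),
$$
and the nonrandom vector
$$
\delta_l=\mathrm E\big[g(X)\{\mu_l(U)-\mu(U)-l^2A(U)\}\big].
$$
The expression in braces is $O(l^3)$ on compact subsets of the interior, so any contribution to $\delta_l$ of order $l^2$ comes from the boundary.

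**Theorem 1.** *Assume (A1)–(A5). For every fixed interior point $u$ of $\mathbb U$,*
$$
\sqrt{nb^p}\big\{\widehat\mu_{CK}(u)-\mu(u)+g(x)^\top\Sigma_g^{-1}\delta_l\big\}\xrightarrow{d}N\big(B_{CK}(u),V_{CK}(u)\big). \tag{2.4}
$$
*In particular, (2.3) holds at such a point if and only if $\sqrt{nb^p}\,g(x)^\top\Sigma_g^{-1}\delta_l\to0$. Both assertions remain true if $s>2+p/2$ is relaxed to $s>2$, and the sixth moments in (A3) are relaxed to third moments.*

The following example shows that neither difference between (2.3) and Theorem 1 can be removed.

**Example 1** (Linear regression with a Gaussian kernel)**.** Let $U=X$ be uniform on $[0,1]$, and let $Y=U+\epsilon$, with $\epsilon$ standard normal and independent of $U$. Take $g(x)=(1,x)^\top$, the standard normal kernel, $b=l=n^{-1/5}$ and $m=n$. Conditions (A1)–(A5) hold and $A=0$, so (2.3) predicts a limit with mean zero. In fact, for $0<u<1$,
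$$
\sqrt{nb}\{\widehat\mu_{CK}(u)-\mu(u)\}\xrightarrow{d}N\big((12u-6)\log2,\ (8\pi)^{-1/2}\big). \tag{2.5}
$$
At $u=0$, the left side tends to $+\infty$ in probability.

The next result gives two cases in which the original centering is correct.

**Proposition 1.** *Assume (A1)–(A5), and let $\mathbb U$ be convex. Then $\delta_l=O(l^2)$, so (2.3) holds at all interior points when $c=0$. If, in addition, $\|g\|\,\|\nabla\mu\|$ tends to zero at the boundary of $\mathbb U$, then $\delta_l=o(l^2)$, and (2.3) holds at all interior points for every $c$.*

## 3. Discussion

The proof rests on one property of the first-step fit: it is a convex combination of the responses. Its conditional absolute mean is therefore bounded, however small its denominator may be. This property takes the place of uniform convergence. It is not shared by higher-order kernels or local polynomial fits, which would need a further argument.

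At interior points, the correction affects only the centering. The normalization and the variance found by Dai and Shao (2024) are unchanged. The change in the mean can nevertheless be large: at $u=3/4$ in Example 1, it exceeds four asymptotic standard deviations. Comparisons of mean squared errors that are based on $B_{CK}$ should therefore take $\delta_l$ into account.

## Supplementary Material

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Put $\epsilon_i=Y_i-\mu(U_i)$ and $a=\sqrt{nb^p}$. By (A4),
$$
a\to\infty,\qquad nl^p\asymp a^2,\qquad n^{-1/2}=o(1/a),\qquad ab^2\to c^{1/2},\qquad al^2\to c^{1/2}r^2 .
$$
We regard $g$ as a function on $\mathbb U$, and any product containing $f$ as zero outside $\mathbb U$. The functions $g$, $\mu$, $\mu_l$ and $\mathrm E(|\epsilon_i|^s\mid U_i)$ are bounded by $C$. Because $\widetilde\mu_i$ is a convex combination of the responses, with weights that depend only on the covariates,
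$$
\mathrm E(|\widetilde\mu_i|\mid U_1,\dots,U_n)\le C. \tag{S.1}
$$

### S1. Two lemmas

The first lemma concerns only nonrandom functions.

**Lemma 1.**

*(a) Uniformly on any closed ball $\mathcal B$ in the interior of $\mathbb U$, we have $f_h=f+O(h)$ and $\mu_h=\mu+h^2A+O(h^3)$ as $h\to0$.*

*(b) The integral of $f/f_l$ over any ball of radius $\rho\ge l$ is at most $C\rho^p$. In particular, $\mathrm E\{1/f_l(U)\}\le C$.*

*(c) $\mathrm E|\mu_l(U)-\mu(U)|=o(l)$.*

*Proof.* (a) Uniformly in $t\in\mathcal B$ and $v\in\mathbb R^p$, we have $f(t-hv)=f(t)+O(h\|v\|)$ and
$$
\begin{aligned}
\{\mu(t-hv)-\mu(t)\}f(t-hv)={}&-hf(t)v^\top\nabla\mu(t)\\
&+h^2\left\{\tfrac12f(t)v^\top\nabla^2\mu(t)v+v^\top\nabla f(t)\nabla\mu(t)^\top v\right\}+O(h^3\|v\|^3).
\end{aligned}
$$
This is Taylor's formula when $h\|v\|$ is less than half the distance from $\mathcal B$ to the boundary. Otherwise it is trivial, because the error terms dominate all the others. Now integrate both expansions against $\kappa$, which has mean zero.

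(b) Partition $\mathbb R^p$ into cubes $Q$ of side $l$, and let $\kappa_0>0$ be the minimum of $\kappa$ on $[-1,1]^p$. On $Q$ we have $f_l\ge\kappa_0l^{-p}\int_Qf$, so $\int_Qf/f_l\le l^p/\kappa_0$. The ball meets at most $C(\rho/l)^p$ cubes.

(c) Because $\mu$ is Lipschitz and $f$ is bounded,
$$
M(t):=\frac{\mathrm E[\kappa_l(t-U)\{\mu(U)-\mu(t)\}^2]}{f_l(t)}\le\frac{Cl^2}{f_l(t)},\qquad t\in\mathbb U. \tag{S.2}
$$
Jensen's inequality gives $(\mu_l-\mu)^2\le M$. By (b), $\{\mu_l(U)-\mu(U)\}/l$ is thus bounded in $L^2$. By (a), it tends to zero almost surely, and hence in $L^1$. ∎

*Remark.* One may instead take $f$ and $\mu$ to be restrictions to $\mathbb U$ of smooth functions, and allow the boundary to have positive measure. Only the almost sure convergence in (c) is affected, and it still holds. At every Lebesgue density point $t$ of $\mathbb U$, dominated convergence in measure gives $f_l(t)\to f(t)$ and $f_l(t)\{\mu_l(t)-\mu(t)\}/l\to-f(t)\nabla\mu(t)^\top\int v\kappa(v)dv=0$.

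The second lemma linearizes weighted averages of the fitted values.

**Lemma 2.** *Let $w$ be a nonrandom function, possibly depending on $n$, with $|w|\le Cl^{-p}$ and $\mathrm E\{|w(U)|/f_l(U)\}\le C$. Put $w^*(y)=\mathrm E\{w(U)\kappa_l(U-y)/f_l(U)\}$. Then*
$$
\frac1n\sum_{i=1}^nw(U_i)\{\widetilde\mu_i-\mu_l(U_i)\}=\frac1n\sum_{j=1}^nw^*(U_j)\epsilon_j+o_p(1/a). \tag{S.3}
$$

*Proof.* Let $K_{ij}=\kappa_l(U_i-U_j)/f_l(U_i)$. Fix $i$, write $\mathrm E_i$ for expectation given $U_i$, and put $\tau=1/\{nl^pf_l(U_i)\}$. Then $0\le K_{ij}\le Cn\tau$ for all $j$. For $j\ne i$,
$$
\mathrm E_iK_{ij}=1,\qquad \mathrm E_i(K_{ij}Y_j)=\mu_l(U_i),\qquad \mathrm E_iK_{ij}^2\le Cn\tau. \tag{S.4}
$$
Set $D=\widetilde\mu_i-\mu_l(U_i)$ and
$$
L=\sum_{j\ne i}\frac{K_{ij}\{Y_j-\mu_l(U_i)\}}{n-1},\qquad
\eta=\sum_{j\ne i}\frac{1-K_{ij}}{n-1},\qquad
e=\frac{K_{ii}(Y_i-\widetilde\mu_i)}{n-1}.
$$
The normal equation $\sum_jK_{ij}(Y_j-\widetilde\mu_i)=0$ says that $D=L+e+\eta D$. Substituting this equation into itself gives the key identity
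$$
D-L=\eta L+(1+\eta)e+\eta^2D. \tag{S.5}
$$

Given $U_i$, both $L$ and $\eta$ are averages of independent centered variables. By (S.4),
$$
\mathrm E_iL^2\le C\tau,\qquad \mathrm E_i\eta^2\le C\tau,\qquad \mathrm E_i|1+\eta|\le3 .
$$
Given all the covariates, $\eta$ is fixed, and by (S.1) the means of $|D|$ and $|e|$ are at most $C$ and $C\tau$, respectively. Applying the Cauchy–Schwarz inequality to the first term of (S.5), and conditioning on the covariates in the other two, we obtain $\mathrm E_i|D-L|\le C\tau$.

Next, write $L=(n-1)^{-1}\sum_{j\ne i}K_{ij}\epsilon_j+L_0$. Given $U_i$, the remainder $L_0$ is an average of the independent centered variables $K_{ij}\{\mu(U_j)-\mu_l(U_i)\}$. Hence, for any $j\neq i$,
$$
\mathrm E_iL_0^2\le C\tau\,\mathrm E_i\big[K_{ij}\{\mu(U_j)-\mu_l(U_i)\}^2\big]\le C\tau M(U_i),
$$
where the last step holds because the weighted mean $\mu_l(U_i)$ minimizes the weighted squared error. Together with (S.2), these bounds give
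$$
\mathrm E_i\Big|\widetilde\mu_i-\mu_l(U_i)-\frac1{n-1}\sum_{j\ne i}K_{ij}\epsilon_j\Big|\le\frac{C(a^{-2}+l/a)}{f_l(U_i)} .
$$

Multiply by $|w(U_i)|$, take expectations and average over $i$. It follows that the left side of (S.3) equals $n^{-1}\sum_j\widehat w_j\epsilon_j+o_p(1/a)$, where
$$
\widehat w_j=\frac1{n-1}\sum_{i\ne j}w(U_i)K_{ij}.
$$
Given $U_j$, this is an average of independent variables with mean $w^*(U_j)$. The errors are independent and centered given the covariates, so
$$
\mathrm E\Big[\frac1n\sum_j\{\widehat w_j-w^*(U_j)\}\epsilon_j\Big]^2
\le\frac C{n^2}\mathrm E\{w(U_1)^2K_{12}^2\}
\le\frac C{n^2l^p}\mathrm E\frac{w(U)^2}{f_l(U)}\le\frac C{a^4}.
$$
This proves (S.3). ∎

### S2. Proof of Theorem 1

Put $\omega(t)=\kappa_b(u-t)$. By (2.1) and (2.2),
$$
\widehat\mu_{CK}(u)-\mu(u)=T/\widehat f+\widehat g^\top\widehat\gamma, \tag{S.6}
$$
where
$$
T=\frac1n\sum_i\omega(U_i)\{\widetilde\mu_i-\mu(u)\},\qquad
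\widehat f=\frac1n\sum_i\omega(U_i),\qquad
\widehat g=\frac1{n\widehat f}\sum_i\omega(U_i)g(X_i).
$$
Since $\kappa$ and $f$ are bounded,
$$
\omega\le Cb^{-p},\qquad \mathrm E\{\omega(U)\|U-u\|^d\}\le Cb^d,\quad 0\le d\le3. \tag{S.7}
$$
Thus $\widehat f$ has mean $f_b(u)$ and variance $O(a^{-2})$, so $\widehat f\xrightarrow{p}f(u)$. Because $g$ is Lipschitz, (S.7) also gives $\widehat g=g(x)+O_p(b)$.

**Step 1: The constraint.** Let $w$ be a component of $g$. Lemma 2 applies, by Lemma 1(b). Split the expectation defining $w^*(y)$ at $\|U-y\|=l^{1/2}$, and use Lemma 1(b) on both parts. This gives
$$
l^p\sup_y|w^*(y)|\le Cl^{p/2}+C\sup_{\|v\|\ge l^{-1/2}}\kappa(v)\to0,
$$
because a Lipschitz density vanishes at infinity. Also, $\mathrm E|w^*(U)|\le\mathrm E\{|w(U_1)|K_{12}\}\le C$ by (S.4). Hence $\mathrm E\,w^*(U)^2=o(l^{-p})$, and the right side of (S.3) is $o_p(1/a)$. As $g\mu_l$ is bounded, we obtain
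$$
\frac1n\sum_ig(X_i)\widetilde\mu_i=\mathrm E\{g(X)\mu_l(U)\}+o_p(1/a).
$$
By Chebyshev's inequality and (A5), both $\widehat\Sigma_g-\Sigma_g$ and $\widehat\beta_g-\Sigma_g^{-1}\mathrm E\{g(X)\mu(U)\}$ are $O_p(n^{-1/2})$. Therefore
$$
\widehat\gamma=-\Sigma_g^{-1}\mathrm E[g(X)\{\mu_l(U)-\mu(U)\}]+o_p(1/a). \tag{S.8}
$$
The expectation is $o(l)$ by Lemma 1(c), and $bl=O(1/a)$. We may thus replace $\widehat g$ by $g(x)$ in (S.6), which yields
$$
a\{\widehat g^\top\widehat\gamma+g(x)^\top\Sigma_g^{-1}\delta_l\}\xrightarrow{p}-c^{1/2}r^2g(x)^\top\Sigma_g^{-1}\mathrm E\{g(X)A(U)\}. \tag{S.9}
$$

**Step 2: The smoothing bias.** Let $\mathcal B$ be a closed ball centered at $u$ in the interior of $\mathbb U$, and now take $w=\omega1_{\mathcal B}$. By (S.7), $\mathrm E\{\omega(U)-w(U)\}=O(b^3)=o(1/a)$. By (S.1), replacing $\omega$ with $w$ therefore changes $T$ by $o_p(1/a)$. Since $f_l$ is bounded away from zero on $\mathcal B$, Lemma 2 gives $T=T_1+T_2+o_p(1/a)$, where
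$$
T_1=\frac1n\sum_iw(U_i)\{\mu_l(U_i)-\mu(u)\},\qquad T_2=\frac1n\sum_jw^*(U_j)\epsilon_j .
$$
On $\mathcal B$ we have $|\mu_l(t)-\mu(u)|\le C(l^2+\|t-u\|)$, so $\mathrm{Var}(T_1)=O(b^2/a^2)$ by (S.7). Using Lemma 1(a), first with $h=l$ and then with $h=b$,
$$
\begin{aligned}
\mathrm ET_1&=l^2\mathrm E\{w(U)A(U)\}+f_b(u)\{\mu_b(u)-\mu(u)\}+O(b^3)\\
&=(l^2+b^2)f(u)A(u)+o(b^2).
\end{aligned}
$$
Consequently,
$$
aT_1\xrightarrow{p}c^{1/2}(1+r^2)f(u)A(u). \tag{S.10}
$$

**Step 3: The normal limit.** The function $\chi=1_{\mathcal B}f/f_l$ tends to one uniformly on $\mathcal B$. A change of variables gives
$$
\psi_n(v):=b^pw^*(u-bv)=\int\kappa(v-lz/b)\,\kappa(z)\,\chi(u-bv+lz)\,dz .
$$
Thus $0\le\psi_n\le C$, and $\psi_n\to\psi$ pointwise by dominated convergence. Moreover, $\int\psi_n=\int\omega\chi\to1=\int\psi$. Scheffé's lemma gives $\int|\psi_n-\psi|\to0$, and hence $\int|\psi_n^2-\psi^2|\to0$. It follows that
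$$
\mathrm{Var}(aT_2)=\int\psi_n(v)^2(\sigma^2f)(u-bv)\,dv\to f(u)^2V_{CK}(u).
$$
The summands of $aT_2$ are independent and centered, and the sum of their $s$th absolute moments is at most
$$
Cn(a/n)^sb^{p-ps}\int\psi_n^s\le Ca^{2-s}\to0 .
$$
Lyapunov's theorem gives $aT_2\xrightarrow{d}N\big(0,f(u)^2V_{CK}(u)\big)$. If $\sigma^2(u)=0$, this follows directly from the convergence of the variance.

Combining this limit with (S.6), (S.9) and (S.10) proves (2.4). The left sides of (2.3) and (2.4) differ by a nonrandom sequence, so they have the same limit if and only if that sequence tends to zero. Finally, we have used only $s>2$ and moments of $\kappa$ up to order three. ∎

### S3. Proofs for Example 1 and Proposition 1

**Proof for Example 1.** Here $f_l(t)=\Phi(t/l)+\Phi\{(1-t)/l\}-1$, where $\Phi$ is the standard normal distribution function. For small $l$, we have $1/3\le f_l\le1$ on $[0,1]$. Also, $f_l\to1$ on $(0,1)$ and $f_l(0)=f_l(1)\to1/2$. Differentiating $f_l(t)=\int_0^1\kappa_l(t-y)dy$ gives Tweedie's formula,
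$$
\mu_l(t)-t=l^2(\log f_l)'(t).
$$
Integration by parts now yields
$$
\frac{\delta_l}{l^2}=\int_0^1g\,(\log f_l)'=\Big(0,\ \log f_l(1)-\int_0^1\log f_l\Big)^\top\to(0,-\log2)^\top .
$$
We have $al^2=1$ and $g(u)^\top\Sigma_g^{-1}=(4-6u,\ 12u-6)$, and $\psi$ is the $N(0,2)$ density. Thus Theorem 1 gives (2.5).

Now let $u=0$. Identity (S.6) still holds, with $\widehat f\xrightarrow{p}1/2$ and $\widehat g$ bounded. Equation (S.8) does not involve $u$, and gives $\widehat\gamma=O_p(1/a)$. Because $f_l\ge1/3$, Lemma 2 applies with $w=\omega$. Both $w$ and $w^*$ are nonnegative, are at most $C/b$, and have mean at most one, so
$$
T=\mathrm E\{\omega(U)\mu_l(U)\}+O_p(1/a).
$$
We have $\mu_l\ge0$, and $\mu_l(t)\ge t$ on $[0,1/2]$ because $f_l$ increases there. The expectation is therefore at least $\int_0^{1/2}t\kappa_b(t)dt\sim b/\sqrt{2\pi}$. Since $ab=n^{1/5}\to\infty$, the normalized error tends to $+\infty$ in probability. ∎

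**Proof of Proposition 1.** Let $t\in\mathbb U$ and $l\le1$. By convexity, $t-lv\in\mathbb U$ whenever $v\in t-\mathbb U$. Since $\kappa$ is bounded away from zero on the compact set $\mathbb U-\mathbb U$, it follows that $f_l\ge1/C$ on $\mathbb U$.

For interior points $t$ and $t-lv$, Taylor's formula along the segment between them gives, uniformly,
$$
\{\mu(t-lv)-\mu(t)\}f(t-lv)=-lf(t)v^\top\nabla\mu(t)+O(l^2\|v\|^2).
$$
Integrating against $\kappa$, which has mean zero, we obtain $(\mu_l-\mu)/l^2=H_l+O(1)$ uniformly in the interior, where
$$
H_l(t)=\frac{f(t)}{lf_l(t)}\int_{\{v:\,t-lv\notin\mathbb U\}}v^\top\nabla\mu(t)\,\kappa(v)\,dv .
$$
At each fixed interior point, $H_l(t)=O(l)$, because $\kappa$ has third moments. Hence $(\mu_l-\mu)/l^2-A-H_l$ is uniformly bounded and, by Lemma 1(a), tends to zero pointwise. Therefore
$$
\delta_l/l^2=\mathrm E\{g(X)H_l(U)\}+o(1).
$$

For fixed $v$, the set $\{t\in\mathbb U:t-lv\notin\mathbb U\}$ lies within distance $l\|v\|$ of the boundary. It meets each line parallel to $v$ in length at most $l\|v\|$, so its volume is at most $Cl\|v\|$. Let $\theta(\rho)$ be the supremum of $\|g\|\,\|\nabla\mu\|$ over interior points within distance $\rho$ of the boundary. By Fubini's theorem,
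$$
\mathrm E\|g(X)H_l(U)\|\le C\int\|v\|^2\,\theta(l\|v\|)\,\kappa(v)\,dv .
$$
The right side is bounded, and it tends to zero if $\theta(\rho)\to0$ as $\rho\to0$. Since $al^2\to c^{1/2}r^2$, the assertions about (2.3) follow from Theorem 1. ∎
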